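# Optimal iteration complexity of reweighted smoothing for convex regularized least-absolute recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|Ax-y\|_1+g(x)$ with $M$ measurements and a convex regularizer $g$. The cost is the number of exactly solved $g$-regularized least-squares subproblems with diagonal weights. Let $D$ bound $\|A(x^0-x^*)\|_2$, let $\varsigma$ be the accuracy, and suppose that $\kappa=\sqrt M D/\varsigma\ge1$. The smoothing method of Sun, Lei, Li, Li and Kuang uses $O(\kappa)$ subproblems. We smooth the residual and its multiplier jointly, and obtain a deterministic method that uses
$$O\big(\min\{\kappa,\ M^{1/5}\kappa^{2/5},\ \sqrt M\log(2+\kappa M^{-3/4})\}\big)$$
subproblems. Whenever this quantity is $O(M)$, we prove that it is optimal up to an absolute constant in the worst case over $g$. The lower bound holds for every randomized method that accesses $g$ only through these subproblems.

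*Keywords:* Robust recovery; Smoothing method; Reweighted least squares; Oracle complexity; Randomized lower bound

## 1. Introduction

### 1.1. Background

When measurements $y\in\mathbb R^M$ of a signal $x\in\mathbb R^N$ contain impulsive noise, a standard recovery model is
$$\min_x\ F(x)=\|Ax-y\|_1+g(x),\tag{1}$$
where $g$ is proper, closed and convex. Smoothing the loss reduces (1) to a sequence of subproblems
$$x'\in\arg\min_x\ g(x)+\tfrac12\|B(Ax-z)\|_2^2,\tag{2}$$
with $B$ positive diagonal and $z\in\mathbb R^M$. One exact solution of (2), returning $x'$ and $g(x')$, is a *call*. We assume that the minima in (1) and (2) are attained.

Let $x^0$ be a starting point and $x^*$ a minimizer with $\|A(x^0-x^*)\|_2\le D$. Put $\kappa=\sqrt MD/\varsigma$. Sun et al. [1, Theorems 1 and 2] combine a fixed smoothing matrix with accelerated proximal gradient steps, following [2,3], and reach accuracy $\varsigma$ in $O(\kappa)$ calls. They measure the distance to a minimizer of the smoothed problem. Our upper bound allows any comparison point, so it covers that choice too. They also suggest adjusting the entries of $B$ during the run, without a complexity guarantee.

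Several other bounds are known. Adapting a scalar smoothing parameter keeps the order $1/\varsigma$ [4], unless an error bound is assumed [5]. Proximal path following [6] uses subproblems in a barrier metric, and its iteration count is of order $\sqrt M$ times a logarithm. Higher-order smoothing [7] and ball acceleration [8] give the accuracy exponents $4/5$ and $2/3$ for related problems. At smoothing width $\varsigma/M$, the latter corresponds to about $M^{1/3}\kappa^{2/3}$ steps, which is never below $\min\{\kappa,\sqrt M\}$. Thus, up to logarithms, the best bound we know for (1) in terms of $M$ and $\kappa$ is $\min\{\kappa,\sqrt M\}$.

For $\ell_1$ minimization under affine constraints, width reduction [9,10] needs $\widetilde O(M^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves for *relative* accuracy $\epsilon$, which is a different measure. The lower bounds of [11] concern Euclidean proximal steps on several unknown functions. They do not cover a known $\ell_1$ loss with freely chosen diagonal weights.

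### 1.2. Contributions

Define
$$\mathcal E(K)=\min\Big\{\frac{\sqrt M}{K},\frac{M}{K^{5/2}}\Big\},\qquad \mathcal K=\min\big\{\kappa,\ M^{1/5}\kappa^{2/5},\ \sqrt M\log(2+\kappa M^{-3/4})\big\}.$$

First, we give a deterministic method whose error after $K$ calls is at most $CD\,\mathcal E(K)e^{-cK/\sqrt M}$ (Theorem 1). For $\kappa\ge1$ it needs $O(\mathcal K)$ calls. This is polynomially better than both smoothing and path following when $\kappa=M^\alpha$ with $1/3<\alpha<3/4$. For fixed $D/\varsigma$, the count falls from $M^{1/2}$ to $M^{2/5}$.

Second, for $1\le K\le cM$, we show that every randomized method that accesses $g$ through $K$ calls has worst-case error at least $cD\,\mathcal E(K)e^{-CK/\sqrt M}$ (Theorem 2). Hence all three terms of $\mathcal K$ are necessary, with no logarithmic gap, as long as $\mathcal K=O(M)$.

The algorithm uses dual averaging [12] and accuracy certificates [13]. Coupling primal and dual variables in one regularizer is in the spirit of area convexity [14]. Charging shortened steps to a potential comes from width reduction [9], and our second smoothing is related to shifted barriers [15]. The lower bound builds on Nemirovski's chain [16] and the wall function of Bubeck et al. [17]. Their oracle is local, whereas the answer to (2) can lie far from the query, so we need different walls and a different argument.

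### 1.3. Outline and notation

Section 2 introduces two smoothing strategies. Section 3 gives the algorithm and its convergence rate. Section 4 proves optimality, and Section 5 concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$. For an index set $I$, $\mathbf 1_I$ is its indicator vector, and $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The coordinate vectors are $e_i$. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $1/0=\infty$.

## 2. Primal–dual smoothing methods

### 2.1. Lifting and linear cuts

Put $n=2M$, $P=\frac12[I_M,-I_M]$ and $Z=\mathbb R_+^n\times[0,1]^n$. Define
$$u(x)=2\big((Ax-y)_+,(Ax-y)_-\big),\qquad u^0=u(x^0).$$
Then $Pu(x)=Ax-y$, $\frac12\langle\mathbf 1,u(x)\rangle=\|Ax-y\|_1$, and $\|u(x)-u^0\|\le2\|A(x-x^0)\|$.

**Definition 1.** Given $(\hat u,\hat s)\in Z$ and a positive diagonal matrix $W$, let $(x',u')$ minimize
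$$g(x)+\langle\tfrac12\mathbf 1-\hat s,u\rangle+\tfrac12\|W^{1/2}(u-\hat u)\|^2\quad\text{subject to }Pu=Ax-y,\tag{3}$$
with no sign constraint on $u$. Put $s'=\hat s-W(u'-\hat u)$ and $d=W^{1/2}(u'-\hat u)$. The associated *cut* is the affine function
$$\ell(u,s)=\langle u'-u,s'-s\rangle-\langle u,s\rangle .$$

Problem (3) takes one call. Indeed, put $\tilde u=\hat u-W^{-1}(\frac12\mathbf 1-\hat s)$. Eliminating $u$ gives (2) with the diagonal matrix $B^2=(PW^{-1}P^T)^{-1}$ and $z=y+P\tilde u$. Then $u'=\tilde u+W^{-1}P^TB^2(Ax'-z)$.

**Proposition 1.** *Suppose that calls produce points $x'_k$ and cuts $\ell_k$. For weights $\theta_k>0$, put*
$$\Lambda=\sum_k\theta_k,\quad G=\sum_k\theta_k\ell_k,\quad \hat x=\frac1\Lambda\sum_k\theta_kx'_k,\quad \hat F=\|A\hat x-y\|_1+\frac1\Lambda\sum_k\theta_kg(x'_k).$$
*Then $F(\hat x)\le\hat F$, and there is $\bar s\in[0,1]^n$ such that every $\bar x\in\operatorname{dom}g$ satisfies*
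$$\Lambda\big(\hat F-F(\bar x)\big)\le G(u(\bar x),\bar s).\tag{4}$$

**Proof.** The first claim follows from convexity. The optimality condition for (3) gives
$$g(x'_k)+\tfrac12\langle\mathbf 1,u'_k\rangle-F(\bar x)\le\langle s'_k,u'_k-u(\bar x)\rangle.$$
Let $\bar u$ be the weighted average of the $u'_k$, and let $\bar s$ indicate its negative entries. Since $P\bar u=A\hat x-y$,
$$\|A\hat x-y\|_1\le\tfrac12\|\bar u\|_1=\tfrac12\langle\mathbf 1,\bar u\rangle-\langle\bar u,\bar s\rangle.$$
Summing with the weights $\theta_k$ proves (4). □

We control $G$ with concave smoothing terms $\Psi_j\ge0$, indexed by a *level* $j\ge1$. The potential is
$$J(u,s)=G(u,s)+\Psi_j(u,s)-4n\|u-u^0\|^2,\qquad \Phi=\max_ZJ.\tag{5}$$
A *step* applies Definition 1 at a maximizer $(\hat u,\hat s)$ of $J$ and adds $\theta\ell$ to $G$. Below, $\theta$ is defined as a minimum of two numbers. If it equals the first one, the step is *full* and $j$ increases by one. Otherwise the step is *short* and $j$ is unchanged.

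### 2.2. Square-root smoothing

**Definition 2.** Put $j_0=\lfloor\sqrt n\rfloor$ and $\psi(t)=1/n+1-(1-t)_+^2$. For $j\le j_0$, set
$$\Psi_j=\sum_i\Big[2j^2\sqrt{\psi(u_i)\psi(s_i)}+2(j^2-1)\sqrt{u_is_i}\Big],$$
$$W_i=\sqrt{\frac{\psi(\hat s_i)}{\psi(\hat u_i)}},\qquad\theta=\min\Big\{j^2,\frac{n}{4\|d\|^2}\Big\}.$$

Each summand is concave, being built from geometric means of nonnegative concave functions.

### 2.3. Logarithmic smoothing

**Definition 3.** Put $\mu=1/(7\sqrt n)$. For $j>j_0$, set $\tau_j=(1+\mu)^{j-j_0-1}$ and
$$\Psi_j=2n\sum_i\log\big(1+\tau_j\sqrt{u_is_i}\big),\qquad \theta=\min\Big\{\frac{n\tau_j^2}{16},\frac{n}{16(\langle\hat u,\hat s\rangle+\|d\|^2)}\Big\}.$$
If $\hat u_i\hat s_i>0$, take $W_i=\hat s_i/\hat u_i$. Otherwise take $W_i=\lambda_i/\lambda'_i$, where $-\lambda_i$ and $-\lambda_i'$ are the derivatives of $G-4n\|u-u^0\|^2$ in $u_i$ and $s_i$ at $(\hat u,\hat s)$.

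**Proposition 2.** *At a level $j\le j_0$, a full step increases $\Phi$ by at most $92n$, and a short step decreases it by at least $n/8$.*

**Proposition 3.** *At a level $j>j_0$, the weights are well defined and positive. A full step increases $\Phi$ by at most $n$, and a short step decreases it by at least $n/32$.*

The proofs are in Appendices A and B.

## 3. Algorithm for the recovery problem

### 3.1. The reweighted smoothing method

Dividing $(A,y,g)$ by a positive number divides both $F$ and $D$ by that number and preserves the form of (2). We may therefore normalize $D$ as we wish.

**Table 1.** Algorithm 1: reweighted primal–dual smoothing.

> **Initialization.** Given $x^0$, $D>0$ and $K$, rescale so that $D^2=K/2048$. Set $G=0$ and $j=1$.
>
> **Main loop.** Repeat $K$ times:
> 1. Find a maximizer $(\hat u,\hat s)$ in (5).
> 2. Choose $W$ by Definition 2 or 3, and solve (3) with one call.
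> 3. Compute $\theta$, and replace $G$ by $G+\theta\ell$.
> 4. If the step is full, replace $j$ by $j+1$.
>
> **Output.** The point $\hat x$ and the value $\hat F$ of Proposition 1.

### 3.2. Cost of an iteration

The function $J$ is separable, so step 1 consists of $2M$ explicit concave problems in two variables. They do not involve $g$, and we assume that they are solved exactly. The call has the same form as subproblems (39) and (43) of [1], which are the ones counted in Theorems 1 and 2 there. Our weights change at each step, so the result concerns the number of calls rather than arithmetic cost.

### 3.3. Convergence analysis

For small budgets we use fixed weights. The next lemma recovers the known rate in our notation.

**Lemma 1.** *There is a deterministic method with $K$ calls such that $\hat F-F(\bar x)\le3\sqrt MD/K$ whenever $\bar x\in\operatorname{dom}g$ and $\|A(x^0-\bar x)\|\le D$.*

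**Proof.** Normalize $D=\sqrt M$. Use $J=G-\frac12\|u-u^0\|^2-\frac12\|s\|^2$, $W=I$ and $\theta=1$. Expanding the product and using strong concavity gives, on $Z$,
$$\ell(u,s)\le\langle u'-u,s'-s\rangle\le\tfrac12\|u-\hat u\|^2+\tfrac12\|s-\hat s\|^2\le\max_ZJ-J(u,s).$$
So $\max_ZJ$ never exceeds its initial value $0$. By (4), $K(\hat F-F(\bar x))\le2D^2+M=3\sqrt MD$. □

**Theorem 1.** *Let $K\ge1$ and $D>0$. Use Lemma 1 if $K<\max\{512,M^{1/3}\}$, and Algorithm 1 otherwise. After $K$ calls, every $\bar x\in\operatorname{dom}g$ with $\|A(x^0-\bar x)\|\le D$ satisfies*
$$F(\hat x)-F(\bar x)\le\hat F-F(\bar x)\le CD\,\mathcal E(K)\,e^{-cK/\sqrt M}.\tag{6}$$

**Proof.** In the first case $K/\sqrt M$ is bounded and $\sqrt M/K\le C\mathcal E(K)$, so Lemma 1 suffices.

In the second case, suppose that $f$ steps are full. Initially $\Phi\le4n$. Since $\Psi_j\ge0$, inequality (4) and Propositions 2 and 3 give
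$$\Lambda(\hat F-F(\bar x))\le\Phi+16nD^2\le n\Big(4+92f-\frac{K-f}{32}+\frac K{128}\Big)\le n\Big(93f-\frac K{64}\Big).$$
If $f\le K/6000$, the right side is negative and (6) holds.

Assume that $f>K/6000$. For $f\le j_0$ we have $\Lambda\ge f^3/3$. For $f>j_0$, using $j_0\ge\sqrt n/2$,
$$\Lambda\ge\frac{j_0^3}3+\frac n{16}\sum_{i=0}^{f-j_0-1}(1+\mu)^i\ge\frac{n^{3/2}}{24}(1+\mu)^{f-j_0}.$$
In both cases $\Lambda\ge cf^3e^{cf/\sqrt n}$. Hence
$$\hat F-F(\bar x)\le93nf/\Lambda\le CMK^{-2}e^{-cK/\sqrt M}.$$
Undoing the normalization multiplies this by $D\sqrt{2048/K}$. Since $K\ge M^{1/3}$, we have $\mathcal E(K)=MK^{-5/2}$, and (6) follows. □

## 4. Extension: optimality among randomized methods

In this section $A=I_M$ and $y=x^0=0$. A method knows these data and $D$, and learns about $g$ only through calls. Its other computations and its output are unrestricted.

### 4.1. A random regularizer

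Fix $\varepsilon=10^{-3}$. Let $\Theta\ge13600$ be an absolute constant, to be chosen in Proposition 7, and put $\eta=\varepsilon^2/(16\Theta^2)$. Take integers $T,k$ and a number $\gamma\in(0,1]$ with
$$k\ge100,\qquad kT\le\eta M,\qquad\sqrt k\le\eta\gamma^2M.\tag{7}$$
Put $a_l=(1+\gamma)^{-l}$ and $\sqrt\beta=\varepsilon\gamma\sqrt M/(4\Theta)$. Then $a_j-a_m=\gamma\sum_{j<i\le m}a_i$.

Start with $R_0=\{1,\dots,M\}$. For $l=1,\dots,T$, choose a uniform $k$-subset $I_l\subset R_{l-1}$ and a uniform index $p_l\in I_l$. Put $Q_l=I_l\setminus\{p_l\}$ and $R_l=R_{l-1}\setminus I_l$. Let $\mathcal F_l$ be generated by the first $l$ choices. Define
$$\varrho_l=\frac{k-1}{|R_{l-1}|},\qquad v_l=\frac{\mathbf 1_{Q_l}-\varrho_l\mathbf 1_{R_{l-1}}}{\sqrt k},\qquad t_l=\sum_{l<i\le T}\frac{a_i\varrho_i}{\sqrt k},$$
$$q_0=t_0\mathbf 1,\qquad q_l=q_{l-1}+a_lv_l-t_le_{p_l},\qquad b_l=\frac{v_l}2+\frac{e_{p_l}}{100},\qquad\sigma_l=q_l-a_lb_l.$$

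By (7), $\varrho_l\le2\eta$ and $t_l\le\min\{2\eta\gamma a_l,k^{-1/2}\}$. The vector $q_l$ equals $t_l$ on $R_l$. For $i\le l$, it vanishes at $p_i$ and equals $t_i+a_i/\sqrt k$ on $Q_i$. In particular, $0\le\sqrt k\,q_T\le2$ entrywise.

On $R_{l-1}$ we have
$$\sigma_l=\Big(t_l+\frac{a_l\varrho_l}{2\sqrt k}\Big)\mathbf 1+a_l\zeta_l,\qquad\zeta_l=\frac{\mathbf 1_{Q_l}}{2\sqrt k}-\Big(\frac1{100}+\frac{t_l}{a_l}\Big)e_{p_l}.\tag{8}$$
The coefficient of $\mathbf 1$ here is at most $t_{l-1}$.

**Definition 4.** Put $\chi_m(\nu)=\varepsilon a_m\sqrt{a_m^2+\beta\|\nu\|^2}$. For $l-1\le m\le T$ and $\nu$ supported on $R_{l-1}$, let
$$V_{l,m}(\nu)=\frac\beta2\|\nu\|^2+\chi_m(\nu)-2\chi_{l-1}(\nu)+\sum_{i=l}^ma_i\|\nu_{I_i}\|.$$
For $1\le l\le j\le T$, define the walls and the level-$j$ function by
$$\Omega_{l,j}(x)=\max_{\operatorname{supp}\nu\subset R_{l-1}}\Big\{\langle\nu,x\rangle-\max_{l-1\le m\le j}V_{l,m}(\nu)\Big\},\qquad\varphi_j(x)=\max_{1\le l\le j}\{\langle\sigma_l,x\rangle+\Omega_{l,j}(x)\}.$$
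Finally, put $\varphi(x)=\max\{\varphi_T(x),\langle q_T,x\rangle\}$ and $g(x)=\sqrt k\,\varphi(x)-\langle\mathbf 1,x\rangle$.

Since $0\preceq\nabla^2\chi_m\preceq\varepsilon\beta I$, each $V_{l,m}$ is strongly convex. Thus $\Omega_{l,j}$ is finite, convex and differentiable, and its gradient is the maximizing $\nu$. The function $\varphi_j$ is $\mathcal F_j$-measurable.

We record two facts. For $j<m$, (7) gives
$$\chi_j(\nu)-\chi_m(\nu)\ge\varepsilon(a_j-a_m)\sqrt\beta\,\|\nu\|\ge4\Theta\sqrt{k/M}\,\|\nu\|\sum_{j<i\le m}a_i.\tag{9}$$
Also, the smooth part of $V_{l,m}$ has gradient $\beta'\nu$ for a scalar $\beta'\in[\beta/2,\beta]$. The optimality condition for $\nu^l=\nabla\Omega_{l,j}(x)$ therefore gives
$$x_{R_j}=\beta_l\nu^l_{R_j},\qquad x_{I_j}\in\beta_l\nu^l_{I_j}+\rho_la_j\,\partial\|\cdot\|(\nu^l_{I_j}).\tag{10}$$
Here $\beta_l\in[\beta/2,\beta]$ and $\rho_l\ge0$, and $\rho_l>0$ only if $V_{l,j}$ attains the inner maximum at $\nu^l$.

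**Proposition 4.** *The point $x^*=\sum_{l=1}^Ta_le_{p_l}$ satisfies $\|x^*\|\le\gamma^{-1/2}$ and $F(x^*)=0$. For all $x$,*
$$F(x)\ge\sqrt k\,\big(\varphi(x)-\langle q_T,x\rangle\big)\ge0.\tag{11}$$

**Proof.** We have $F(x)=\sqrt k\varphi(x)+2\|x_-\|_1$, so (11) follows from $0\le\sqrt kq_T\le2$. Also $\|x^*\|^2\le\sum_la_l\le1/\gamma$.

By (8),
$$\langle\sigma_l,x^*\rangle\le-\frac{a_l^2}{100}+t_{l-1}\sum_{i\ge l}a_i\le-\frac{a_l^2}{100}+2\eta a_{l-1}^2.$$
Using the index $m=T$ in the wall gives
$$\Omega_{l,T}(x^*)\le\sup_\nu\{2\chi_{l-1}(\nu)-\beta\|\nu\|^2/2\}=2\varepsilon a_{l-1}^2.$$
Since $a_{l-1}\le2a_l$, we obtain $\varphi_T(x^*)\le0$. Finally $\langle q_T,x^*\rangle=0$ and $x^*\ge0$, so $F(x^*)=0$. □

### 4.2. Information revealed by a call

A call for $g$ is equivalent to minimizing $\varphi(x)+\frac12\langle x,Wx\rangle-\langle h,x\rangle$, where $W=B^2/\sqrt k$ and $h=(B^2z+\mathbf 1)/\sqrt k$. The *level-$j$ answer* is the unique minimizer with $\varphi_j$ in place of $\varphi$.

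Define the random seminorms
$$S_l(w)=\sqrt M\,|\langle v_l,w\rangle|+\sqrt M\,|w_{p_l}|+\sqrt{M/k}\,\|w_{I_l}\|.$$
We have $|R_{l-1}|\ge M/2$. Sampling without replacement therefore shows that, for $\mathcal F_{l-1}$-measurable $w$, each term has conditional second moment at most $2\|w\|^2$. Hence
$$\mathbb E[S_l(w)^2\mid\mathcal F_{l-1}]\le18\|w\|^2.\tag{12}$$

A level-$j$ answer $x$ is *regular* if $\langle b_j,x\rangle\le\Theta\|x_{R_j}\|/\sqrt M$. It is *safe up to $m$* if
$$\sum_{j<i\le l}S_i(x_{R_j})\le\Theta(l-j)\|x_{R_j}\|\tag{13}$$
for all $j<l\le m$.

**Proposition 5.** *For an $\mathcal F_{j-1}$-measurable query, the level-$j$ answer is regular with conditional probability at least $0.97$.*

**Proposition 6.** *If a level-$j$ answer $x$ is regular and safe up to $m>j$, then it is also the level-$m$ answer to the same query. Moreover,*
$$\varphi_m(x)=\varphi_j(x)\ge\langle q_m,x\rangle+\varepsilon a_m^2.$$

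**Proposition 7.** *Let $x$ be $\mathcal F_j$-measurable. Let $H$ be the largest value of $l-j$ for which (13) fails, or $0$ if it never fails. If the absolute constant $\Theta$ is large enough, then $\mathbb E[H\mid\mathcal F_j]\le0.01$.*

The proofs are in Appendices C, D and E.

### 4.3. The lower bound

**Theorem 2.** *Let $1\le K\le cM$ and $D>0$. For every randomized method that accesses $g$ through at most $K$ calls, there is a finite convex $g$ on $\mathbb R^M$ with the following property. Problem (1), with $A=I_M$ and $y=x^0=0$, has a minimizer $x^*$ with $\|x^*\|\le D$, and with probability at least $0.9$ the output satisfies*
$$F(\hat x)-F(x^*)\ge cD\,\mathcal E(K)\,e^{-CK/\sqrt M}.$$

**Proof.** Assume that $K\le\eta M/500$, and set
$$T=2K+3,\qquad\gamma=\max\Big\{\frac1T,\sqrt{\frac{10}{\eta M}}\Big\},\qquad k=\Big\lfloor\min\Big\{\frac{\eta M}T,\eta^2\gamma^4M^2\Big\}\Big\rfloor.$$
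Then (7) holds. Put $\Delta=\varepsilon\sqrt k\,a_T^2$. We first treat $D=\gamma^{-1/2}$.

Fix the random seed of the method, and pad its run to exactly $K$ calls. Add one call with center $\hat x$ and $B^2=(M/\Delta)I$. Its answer $x'$ satisfies
$$F(x')\le F(\hat x)+\sqrt M\|x'-\hat x\|-\frac M{2\Delta}\|x'-\hat x\|^2\le F(\hat x)+\frac\Delta2.\tag{14}$$
After that, let the method repeat this call indefinitely.

We build a list of answers, with their function values, while revealing the blocks. The list is initially empty. At stage $j=1,\dots,T$, do the following.

1. Compute the method's next query from the current list, and reveal $(I_j,p_j)$.
2. If $j<T$ and the level-$j$ answer is regular, append it.
3. If some entry is not safe up to $j$, delete the first such entry and all later entries.

By Proposition 6, the list after stage $j$ is an initial part of the method's transcript for $\varphi_j$. It is $\mathcal F_j$-measurable, so Proposition 5 applies at every stage.

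Let $H_i$ be the variable of Proposition 7 for the answer computed at stage $i$. If this answer causes a deletion at stage $j$, at most $j-i+1\le2H_i$ entries are removed. It causes at most one deletion. Thus the expected number of answers rejected or deleted is at most $(0.03+0.02)(T-1)$. By Markov's inequality, at least $(T-1)/2=K+1$ entries remain with probability at least $0.9$.

Each remaining entry satisfies $\varphi_T(x)\ge\langle q_T,x\rangle+\varepsilon a_T^2$. So it is a correct answer for $\varphi$, with the correct value, and $F(x)\ge\Delta$ by (11). Then (14) gives $F(\hat x)\ge\Delta/2$. Averaging over the seed, one of the finitely many instances has this property with probability at least $0.9$.

For general $D$, replace $g(x)$ by $\lambda g(x/\lambda)$ with $\lambda=D\sqrt\gamma$. The error is then at least $\frac\varepsilon2D\sqrt{k\gamma}\,e^{-2\gamma T}$. Finally,
$$k\gamma\ge\frac{\eta^2}2\min\Big\{\frac M{T^2},\frac{M^2}{T^5}\Big\}=\frac{\eta^2}2\mathcal E(T)^2,\qquad\gamma T\le1+\frac{CT}{\sqrt M},\qquad T\le5K.$$
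The theorem follows. □

**Corollary 1.** *Let $\kappa\ge1$. A $\varsigma$-optimal point of (1) can be found deterministically with $O(\mathcal K)$ calls. Any randomized method that accesses $g$ through $K$ calls, where $1\le K\le c\min\{M,\mathcal K\}$, fails to find one on some instance with probability at least $0.9$.*

**Proof.** Put $\rho=\kappa M^{-3/4}$, so that $\varsigma/D=\sqrt M/\kappa=M^{-1/4}/\rho$. Taking $K$ to be a large constant times any of the three terms of $\mathcal K$ makes (6) at most $\varsigma$. For the third term, use $\mathcal E(K)\le M^{-1/4}$ for $K\ge\sqrt M$.

Conversely, let $K\le c'\mathcal K$ with $c'$ small. Then $\mathcal E(K)\ge\mathcal E(\mathcal K)/c'$. If $\rho\le1$, then $\mathcal K\le\sqrt M$ and $\mathcal E(\mathcal K)\ge\sqrt M/\kappa$. If $\rho>1$, then
$$\mathcal E(\mathcal K)e^{-CK/\sqrt M}\ge M^{-1/4}\big(\log(2+\rho)\big)^{-5/2}(2+\rho)^{-1/2}\ge cM^{-1/4}/\rho.$$
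In both cases the bound of Theorem 2 exceeds $\varsigma$ once $c'$ is small enough. □

**Remark 1.** If $D$ is unknown, run the method with budgets $K=1,2,4,\dots$. For each budget use the largest $D$ that makes (6) at most $\varsigma$, and keep the output with the smallest $\hat F$. After $O(\mathcal K)$ calls, the retained point is $\varsigma$-optimal.

## 5. Conclusion

For convex regularized least-absolute recovery with $\kappa\ge1$ and $\mathcal K=O(M)$, the worst-case number of calls has order $\mathcal K$, with or without randomization. The bound of [1] is optimal for $\kappa\le M^{1/3}$. Beyond that point, changing the weights gives $M^{1/5}\kappa^{2/5}$, and linear convergence takes over at $\kappa=M^{3/4}$.

The results assume exact subproblem solutions, and we have neither optimized the constants nor tested the method numerically. The lower bound is a worst case over convex regularizers, so particular penalties may admit faster methods.

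## Appendix A. Proof of Proposition 2

Write $\delta=u-\hat u$, $\delta'=s-\hat s$, $\alpha_i=\sqrt{W_i}\,\delta_i$ and $\alpha_i'=\delta_i'/\sqrt{W_i}$. The inequality
$$2\sqrt{\psi(u_i)\psi(s_i)}\le W_i\psi(u_i)+\psi(s_i)/W_i$$
is tight to first order at $(\hat u_i,\hat s_i)$. Also $\psi$ is quadratic on $[0,1]$, with second derivative $-2$. Optimality of $(\hat u,\hat s)$ and concavity of the remaining terms give
$$\Phi-J(u,s)\ge\sum_i\big[h_i(\delta_i)+j^2\alpha_i'^2\big],\tag{A.1}$$
where
$$h_i(t)=4nt^2+j^2W_i\big(\psi(\hat u_i)+\psi'(\hat u_i)t-\psi(\hat u_i+t)\big).$$

For $|t|\le\frac12$ we have $h_i(t)\ge j^2W_it^2$. If $\hat u_i\le\frac12$, this follows from the second term of $h_i$. Otherwise $W_i\le2$, and it follows from the first term.

For $|t|>\frac12$, convexity then gives $h_i(t)\ge j^2W_i|t|/2$. Also $h_i(t)\ge2n|t|$. The geometric mean of these two bounds is $h_i(t)\ge j\sqrt{nW_i}\,|t|$.

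Now put
$$E_i=(u_i'-u_i)(s_i'-s_i)=-d_i^2+d_i(\alpha_i-\alpha_i')+\alpha_i\alpha_i'.$$
We claim that
$$\theta E_i\le-\tfrac12\theta d_i^2+h_i(\delta_i)+j^2\alpha_i'^2.\tag{A.2}$$
If $|\delta_i|\le\frac12$, this follows from $E_i\le\frac12(-d_i^2+\alpha_i^2+\alpha_i'^2)$ and $\theta\le j^2$.

If $|\delta_i|>\frac12$, use $\theta\|d\|\le j\sqrt n/2$, $\theta\le n$ and $|\delta_i'|\le1$. They show that each of $\theta|d_i\alpha_i|$ and $\theta|\alpha_i\alpha_i'|$ is at most $h_i(\delta_i)/2$. Together with $|d_i\alpha_i'|\le(d_i^2+\alpha_i'^2)/2$, this proves (A.2).

Combining (A.1) and (A.2), we have on $Z$
$$J+\theta\ell\le\Phi-\tfrac12\theta\|d\|^2-\theta\langle u,s\rangle.$$
For a short step, $\theta\|d\|^2/2=n/8$, as required.

For a full step, $\Psi_{j+1}$ is at most the expression of Definition 2 with $j+1$ in place of $j$. This also holds at $j=j_0$, because $\log(1+t)\le t$ and $(j_0+1)^2-1\ge n$. Since $\psi(t)\le1/n+\min\{1,2t\}$, we have $\psi(u_i)\psi(s_i)\le4u_is_i+3/n$. Using $2j+1\le3j$,
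$$\Psi_{j+1}-\Psi_j-j^2\langle u,s\rangle\le\sum_i\Big[18j\sqrt{u_is_i}-j^2u_is_i+6j\sqrt{3/n}\Big]\le92n.\qquad\square$$

## Appendix B. Proof of Proposition 3

Write $\tau=\tau_j$. It is impossible for exactly one of $\hat u_i,\hat s_i$ to vanish, since $\Psi_j$ would have infinite inward slope there. If both vanish, optimality gives
$$\lambda_iu_i+\lambda_i's_i\ge2n\tau\sqrt{u_is_i}\qquad\text{for all }u_i,s_i\ge0.$$
Thus $\lambda_i,\lambda_i'>0$ and $\lambda_i\lambda_i'\ge n^2\tau^2$. In particular, the weights are well defined.

Put
$$X_i=\tau\sqrt{W_i}\,u_i,\qquad Y_i=\tau s_i/\sqrt{W_i},\qquad t_i=\tau\sqrt{\hat u_i\hat s_i},\qquad r_i=\tau d_i,$$
$$\xi_i=\frac{X_i-t_i}{1+t_i},\qquad\xi_i'=\frac{Y_i-t_i}{1+t_i},\qquad\omega(\xi)=\xi-\log(1+\xi).$$
By Cauchy–Schwarz,
$$2\log(1+\sqrt{X_iY_i})\le\log(1+X_i)+\log(1+Y_i).$$
If $t_i>0$, this is tight to first order at the maximizer, where $X_i=Y_i=t_i$. If $t_i=0$, the choice of $W_i$ gives $\lambda_iu_i+\lambda_i's_i\ge n(X_i+Y_i)$. In either case, coordinatewise optimality yields
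$$J(u,s)\le\Phi-n\sum_i[\omega(\xi_i)+\omega(\xi_i')].$$

Let $\rho=\max\{1,\|t\|^2+\|r\|^2\}$ and $\sigma=1/(16\rho)$. Then $\theta=n\tau^2\sigma$, and the step is full exactly when $\rho=1$. Put $\mu'=\mu$ for a full step and $\mu'=0$ otherwise.

The smoothing term grows by at most $n\mu'\sum_i(X_i+Y_i)$, and
$$\tau^2\ell=\sum_i\big[t_i^2-r_i^2-t_i(X_i+Y_i)+r_i(X_i-Y_i)\big].$$
So the new function $J^+$ satisfies
$$\frac{J^+-\Phi}n\le\sum_i\big[2\mu't_i-\sigma(t_i^2+r_i^2)+\alpha_i^+\xi_i-\omega(\xi_i)+\alpha_i^-\xi_i'-\omega(\xi_i')\big],$$
where $\alpha_i^\pm=(1+t_i)(\mu'-\sigma t_i\pm\sigma r_i)$.

For a full step, $\alpha_i^\pm\le2(\frac17+\frac1{16})<\frac12$. For a short step, $\alpha_i^\pm\le\frac18$. For every $\alpha\le\frac12$,
$$\sup_{\xi>-1}\{\alpha\xi-\omega(\xi)\}=-\alpha-\log(1-\alpha)\le\alpha^2.$$
Moreover, $(\alpha_i^+)^2+(\alpha_i^-)^2\le8\rho\big(\mu'^2+\sigma^2(t_i^2+r_i^2)\big)$. Hence
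$$\frac{J^+-\Phi}n\le\sum_i\Big[2\mu't_i+8\rho\mu'^2-\frac\sigma2(t_i^2+r_i^2)\Big].$$
For a full step this is at most $40n\mu^2\le1$. For a short step it equals $-1/32$. □

## Appendix C. Proof of Proposition 5

Condition on $\mathcal F_{j-1}$. Write $I=I_j$, $Q=Q_j$ and $p=p_j$.

**Two likely events.** For $w\in[1/\beta,2/\beta]$ and $\tau\in\mathbb R$, define a vector supported on $R_{j-1}$ by
$$\tilde x_i(w,\tau)=\frac{h_i-\tau}{W_i+w}.$$
Let $U=(\beta W+2I_M)^{-1}$, so that $\|U\|\le\frac12$. Then
$$\tilde x(w,\tau)=\sum_{r\ge0}(2-\beta w)^rU^r\tilde x(2/\beta,\tau),\qquad\|\tilde x(2/\beta,\tau)\|\le\|\tilde x(w,\tau)\|.$$
The vectors $\tilde x(2/\beta,\tau)$ lie in a fixed space of dimension at most two. Take an orthonormal basis $(f_b)$ of this space. For all $(w,\tau)$ simultaneously,
$$S_j(\tilde x)\le\|\tilde x\|\sum_{r,b}S_j(U^rf_b).$$
By (12), the last sum has expectation at most $4\sqrt{18}<17$. So, with probability at least $1-136/\Theta\ge0.99$, we have $S_j(\tilde x)\le\Theta\|\tilde x\|/8$ for all $(w,\tau)$. Then $\|\tilde x_I\|\le\|\tilde x\|/2$ by (7), and therefore
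$$S_j(\tilde x)\le\frac\Theta4\|\tilde x_{R_j}\|\quad\text{for all }(w,\tau).\tag{C.1}$$

Since $p$ is uniform in $I$ and $k\ge100$, with probability at least $0.98$ we also have
$$\#\{i\in Q:W_i\le W_p\}\ge k/100.\tag{C.2}$$
We show that (C.1) and (C.2) imply regularity.

**Form of the answer.** At the level-$j$ answer $x$, there is a probability vector $\pi$ such that
$$Wx-h+\sum_{l\le j}\pi_l(\sigma_l+\nu^l)=0.\tag{C.3}$$
Put $w_l=1/\beta_l$ and $L=4\Theta\sqrt{k/M}\,\|x_{R_j}\|$. By (10), $\nu^l_{R_j}=w_lx_{R_j}$. If $\rho_l=0$, then also $\nu^l_I=w_lx_I$.

If $\rho_l>0$, then $V_{l,j}(\nu^l)\ge V_{l,j-1}(\nu^l)$. This means that
$$a_j\|\nu_I^l\|\ge\chi_{j-1}(\nu^l)-\chi_j(\nu^l)>0.$$
By (9) and (10), $\nu^l_I=w_l'x_I$ for some $0<w_l'<w_l$, and $w_l'\|x_I\|\ge w_lL$. In particular $\|x_I\|\ge L$. So, if some $\rho_l$ is positive, the inequality $w_l'\|x_I\|\ge w_lL$ holds for every $l$, where we put $w_l'=w_l$ when $\rho_l=0$.

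Set $w=\sum_l\pi_lw_l\in[1/\beta,2/\beta]$ and $w'=\sum_l\pi_lw_l'\in(0,w]$. We have shown that
$$w'=w\qquad\text{or}\qquad w'\|x_I\|\ge wL.\tag{C.4}$$

By (8), $\sum_l\pi_l\sigma_l=\tau\mathbf 1+\pi_ja_j\zeta_j$ on $R_{j-1}$, for some $\tau$. Take $\tilde x=\tilde x(w,\tau)$. Let $\Gamma$ be diagonal, with entries $\Gamma_i=w'/(W_i+w')$ on $I$ and zero elsewhere. Then (C.3) gives $x_{R_j}=\tilde x_{R_j}$ and
$$w'(x-\tilde x)_I=(w-w')\Gamma\tilde x-\pi_ja_j\Gamma\zeta_j.\tag{C.5}$$

**An angle estimate.** Put $\bar\Gamma=k^{-1}\sum_{i\in Q}\Gamma_i$. By (C.2), $\Gamma_p\le100\bar\Gamma$.

On $Q$, the entries of $b_j$ lie in $[1/(4\sqrt k),1/(2\sqrt k)]$, and those of $\zeta_j$ equal $1/(2\sqrt k)$. At $p$, their absolute values are at most $0.01$ and $0.02$, respectively. Since $0\le\Gamma_i\le1$,
$$\langle b_j,\Gamma\zeta_j\rangle\ge0.105\,\bar\Gamma,\qquad\max\{\|\Gamma b_j\|^2,\|\Gamma\zeta_j\|^2\}\le0.29\,\bar\Gamma.$$
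Thus (C.5) implies
$$w'\langle b_j,x-\tilde x\rangle\le\|\Gamma b_j\|\Big((w-w')\|\tilde x_I\|-\tfrac13\pi_ja_j\|\Gamma\zeta_j\|\Big).\tag{C.6}$$

If $w'=w$, the right side is nonpositive. Otherwise, (C.1) and (C.4) give $w'\|x_I\|\ge16w\|\tilde x_I\|$. Since $0\le w'+(w-w')\Gamma_i\le w$, equation (C.5) yields
$$\pi_ja_j\|\Gamma\zeta_j\|\ge w'\|x_I\|-w\|\tilde x_I\|\ge15w\|\tilde x_I\|.$$
So the right side of (C.6) is again nonpositive. Therefore
$$\langle b_j,x\rangle\le\langle b_j,\tilde x\rangle\le S_j(\tilde x)/\sqrt M\le\Theta\|x_{R_j}\|/\sqrt M.\qquad\square$$

## Appendix D. Proof of Proposition 6

Put $r=\|x_{R_j}\|$ and $\Sigma_l=\sum_{j<i\le l}a_i$. Since the $a_i$ decrease, summation by parts in (13) gives
$$\sum_{j<i\le l}a_iS_i(x_{R_j})\le\Theta r\Sigma_l\qquad(j<l\le m).\tag{D.1}$$

**The old pieces are unchanged.** Let $l\le j$ and $\nu=\nabla\Omega_{l,j}(x)$. By (10), $\nu_{R_j}$ is a multiple of $x_{R_j}$. For $j<m'\le m$, (D.1) and (9) therefore give
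$$\sum_{j<i\le m'}a_i\|\nu_{I_i}\|\le\Theta\sqrt{k/M}\,\|\nu\|\Sigma_{m'}\le\chi_j(\nu)-\chi_{m'}(\nu).$$
Thus $V_{l,m'}(\nu)\le V_{l,j}(\nu)$. Since $\Omega_{l,m}\le\Omega_{l,j}$ everywhere, the same $\nu$ is the maximizer for $\Omega_{l,m}(x)$. So these two walls have the same value and gradient at $x$.

**The new pieces are no larger.** Define the nondecreasing functions
$$\omega_l(r)=\max_{t\ge0}\Big\{tr-\frac{\beta t^2}2+\varepsilon a_l\sqrt{a_l^2+\beta t^2}\Big\}\ge\varepsilon a_l^2.$$
For $j<l\le m$, using $V_{l,l-1}$ gives $\Omega_{l,m}(x)\le\omega_{l-1}(r)$. Restricting $\nu$ to $R_j$ gives $\Omega_{j,j}(x)\ge\omega_{j-1}(r)$.

The maximizer defining $\omega_{l-1}(r)$ satisfies $t\ge r/\beta$. Using this $t$ in $\omega_{j-1}(r)$, we obtain
$$\omega_{j-1}(r)-\omega_{l-1}(r)\ge\frac{\varepsilon(a_{j-1}-a_{l-1})r}{\sqrt\beta}\ge\frac{4\Theta r\Sigma_l}{\sqrt M}.$$
On the other hand, (D.1) and $t_i\le a_i$ give
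$$\langle q_l-q_j,x\rangle+a_l|\langle b_l,x\rangle|\le\frac{2\Theta r\Sigma_l}{\sqrt M}.$$
Regularity and $a_j\le2\Sigma_l$ give $a_j\langle b_j,x\rangle\le2\Theta r\Sigma_l/\sqrt M$. Combining these three estimates,
$$\langle q_l,x\rangle+a_l|\langle b_l,x\rangle|+\omega_{l-1}(r)\le\langle\sigma_j,x\rangle+\omega_{j-1}(r)\le\varphi_j(x).\tag{D.2}$$

The left side is at least $\langle\sigma_l,x\rangle+\Omega_{l,m}(x)$. Hence $\varphi_m(x)=\varphi_j(x)$ and $\partial\varphi_j(x)\subset\partial\varphi_m(x)$, so $x$ is the level-$m$ answer. Taking $l=m$ in (D.2) gives the stated lower bound. □

## Appendix E. Proof of Proposition 7

This is a quantitative form of the Hsu–Robbins theorem [18], adapted to our dependent blocks. Condition on $\mathcal F_j$. If $x_{R_j}=0$, then $H=0$. Otherwise put $w=x_{R_j}/\|x_{R_j}\|$ and $\xi_i=S_{j+i}(w)$, with $\xi_i=0$ when $j+i>T$. With $r$ ranging over $1,2,4,\dots$,
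$$\mathbb EH\le\sum_rr\,\mathbb P\Big(\sum_{i\le r}\xi_i>\frac{\Theta r}2\Big).\tag{E.1}$$
We split each $\xi_i$ into $\min\{\xi_i,r\}+(\xi_i-r)_+$.

For the bounded parts, put $\lambda=r^{-1}\log(1+r)$. Then $e^{\lambda t}\le1+\lambda t+t^2/r$ on $[0,r]$. By (12) and successive conditioning,
$$\mathbb E\exp\Big(\lambda\sum_{i\le r}\min\{\xi_i,r\}\Big)\le e^{18}(1+r)^5.$$
So their sum exceeds $\Theta r/4$ with probability at most $e^{18}(1+r)^{5-\Theta/4}$.

For the remaining parts, let $j+i\le T$ and put
$$X_i=k^{-1/2}\langle\mathbf 1_{Q_{j+i}}-\varrho_{j+1}\mathbf 1_{R_j},w\rangle.$$
Define $Y_i$ like $\xi_i$, with $X_i$ in place of $\langle v_{j+i},w\rangle$. By symmetry, every $Y_i$ has the law of $\xi_1$. Moreover,
$$\langle v_{j+i},w\rangle=X_i-\mathbb E[X_i\mid\mathcal F_{j+i-1}],$$
so $\xi_i\le Y_i+\mathbb E[Y_i\mid\mathcal F_{j+i-1}]$. Jensen's inequality gives $\mathbb E(\xi_i-r)_+\le\mathbb E(2\xi_1-r)_+$. By Markov's inequality,
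$$\mathbb P\Big(\sum_{i\le r}(\xi_i-r)_+>\frac{\Theta r}4\Big)\le\frac4\Theta\,\mathbb E(2\xi_1-r)_+.$$

Finally, $\sum_rr(2\xi_1-r)_+\le8\xi_1^2$ and $\mathbb E\xi_1^2\le18$. Substituting in (E.1),
$$\mathbb EH\le\frac{576}\Theta+e^{18}\sum_{r=1,2,4,\dots}(1+r)^{6-\Theta/4}.$$
The right side depends only on $\Theta$ and tends to zero as $\Theta\to\infty$. □
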